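# Isabelle's Metalogic: Faithfulness and Length of Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isabelle proves the theorems of an object logic inside a higher-order metalogic. We show that this metalogic, with its equality rules, polymorphism and type classes, is faithful to every object logic given by natural deduction rules, provided all sorts are inhabited and definitions are wellfounded. In particular, Isabelle/ZF has the same first-order theorems as ZF.

We then determine what the metalogic contributes. Let T be a classical first-order theory with finitely many axiom schemas and a successor function, such as ZF or Peano arithmetic. Derivations of a sentence φ in Isabelle/T and proofs of "φ is provable in T" in HOL translate into each other in polynomial time. Here HOL is classical type theory with infinity and without choice. Hence Isabelle/T polynomially simulates every polynomial-time proof checker for T that can be verified in HOL. If T is consistent and interprets Robinson arithmetic, no such checker polynomially simulates Isabelle/T, and the faithfulness of Isabelle/T is unprovable in HOL.

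## 1 Introduction

A verified proof checker tells us that a formula is derivable in some calculus. For Isabelle that calculus is the metalogic 𝓜, which Nipkow and Roßkopf [17] formalized and for which they verified a checker. But a user of Isabelle/ZF wants to know that the formula is a theorem of ZF. This does not follow directly. The metalogic is impredicative and extensional, and its equality is tied to that of the object logic. Its terms may also be substituted into the axiom of replacement. Paulson [21] asked whether Isabelle/ZF is faithful to ZF and noted that he had no comprehensive proof.

The first result of this paper closes that gap. We give 𝓜 a semantics, as suggested in [17], and use it to prove faithfulness for all object logics given by natural deduction rules whose syntax does not involve the type prop (Theorem 2). The rules may mention meta-equality. The theory may contain polymorphism, inhabited sorts and wellfounded overloaded definitions. First-order logic and ZF are special cases (Theorem 3).

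The second and main result says what an Isabelle proof is, up to polynomial time. For a classical first-order theory T with finitely many schemas and a successor function, Theorem 4 states:

> Derivations of φ in Isabelle/T are polynomially equivalent to HOL proofs that φ has a proof in T.

Thus 𝓜 already contains the metatheory of such an object logic, together with a reflection principle. Any proof procedure for T that has been verified in HOL can be replayed by the existing inference rules, with overhead polynomial in its running time.

This has a price. Suppose that T is also consistent and interprets Robinson arithmetic. Then the cost of turning Isabelle proofs into first-order proofs is not bounded by any function that HOL proves total (Theorem 5). This holds even for ZF, which is far stronger than HOL. Consequently the last step from the verified checker to ZF is true, but cannot be verified in HOL (Theorem 6).

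Our proofs are on paper. Sizes refer to derivations in 𝓜, where β-steps are explicit, and not to Isabelle's proof terms.

### 1.1 Related Work

Paulson [20] proved faithfulness for intuitionistic propositional and first-order logic by normalizing proofs. His argument sets the equality rules aside and predates polymorphism and classes. Harper, Honsell and Plotkin [9] use normal forms for the same purpose in LF, which is predicative and has no equality propositions. Kunčar and Popescu [12,13] justify the definitions of one object logic, HOL. We borrow their idea of interpreting ground instances only.

Scott [24] used presheaves to show that intuitionistic higher-order logic is conservative over typed λ-theories. Hofmann [11] and Fiore, Plotkin and Turi [4] showed that exponentials of presheaves describe variable binding. Our term model adds hypotheses and provable equality to their construction.

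Speed-up by higher types goes back to Gödel [7]; see also Statman [25]. Cut elimination for higher-order logic is known to be equivalent to the 1-consistency of higher-order arithmetic [6]. Pakhomov [18] discusses the corresponding speed-up of second-order logic over Robinson arithmetic. For a finitely axiomatized theory, a large speed-up is therefore to be expected. Predicative classes give a superexponential speed-up over ZF [23], and Visser [26] relates them to consistency statements. Parikh [19] showed that "φ is provable" can have much shorter proofs than φ, and Section 7 adapts his argument. What is new here is the polynomial equivalence. It covers theories with schemas, although the schemas do not apply to predicates of the metalogic.

Basin and Constable [1] proposed metalogical frameworks in order to support reasoning about object logics, and Harrison [10] surveys reflection as an extension of a prover. Paulson [22] regarded metatheoretic reasoning as unavailable in Isabelle/ZF and proved instances of schemas one at a time. Section 6.3 shows that induction over formulas and proofs needs no new axioms.

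## 2 Preliminaries

We use 𝓜 as defined in [17], but write named variables. Terms are simply typed λ-terms. Types are built from constructors, including prop and →, and from type variables. Each type variable carries a *sort*, a set of classes. The logical constants are ⟹, ⋀ and ≡.

The judgment Θ,Γ ⊢ A says that A follows from the hypotheses Γ in the theory Θ. We call the following the *logical rules*:

- assumption, and introduction and elimination for ⟹ and ⋀;
- the equations β and η;
- the equality axioms: ≡ is an equivalence, is a congruence for application and abstraction, and coincides on prop with mutual implication.

Two more rules refer to Θ. The *axiom rule* yields the type instances of an axiom that respect sorts. The *class rule* yields the proposition "τ has class c", formed with a constant associated with c, whenever the signature gives τ the sort {c}. Weakening and the usual abstraction rule are derivable [17].

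Theories, types and terms are assumed wellformed, and Γ finite. Distinct variables in an axiom are assumed to have distinct names. We put ⊥ = ⋀p. p. The remaining connectives have their impredicative definitions. We write them in words, except for equivalence ⟺. A *derivation* is a list of judgments, each labelled with the inference that yields it. Its *size* is its length as a string.

A type or term is *ground* if it has no type variables. A *base type* is a ground type other than prop and the function types. A theory is *inhabited* if every wellformed sort contains a ground type. Let Gr(Θ) consist of the universal closures of all ground conclusions of the axiom rule and the class rule.

**Lemma 1.** *Let Θ be inhabited. If Θ,Γ ⊢ A with Γ and A ground, then this judgment has a ground derivation by the logical rules with Gr(Θ) as axioms. So does every ground instance of a closed theorem of Θ, if the instance respects sorts.*

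*Proof.* Give the term variables of non-ground type fresh, distinct names. Then replace each type variable of sort S by a ground type of sort S. For the second claim, extend the given instantiation in this way. The replacement preserves "τ has sort S′", by induction on τ and because this relation is upward closed in S′ [17]. It also preserves typing and keeps distinct variables distinct. Hence it preserves logical inferences, up to weakening. Conclusions of the other two rules become instances of members of Gr(Θ). ∎

## 3 Semantics

Fix a small category, whose objects we call *worlds*. Let F be a functor from worlds to sets. For θ: w → w′ and a ∈ F(w) we write θ·a for F(θ)(a). A *global element* of F is a family of elements a_w with θ·a_w = a_{w′} for all such θ.

A *model* assigns to each base type b a functor ⟦b⟧ that has a global element. The other ground types are interpreted as usual [14]:

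- ⟦prop⟧(w) consists of the sets R of arrows out of w that are closed under composition with further arrows. We put θ·R = {θ′ | θ′∘θ ∈ R}.
- ⟦σ → τ⟧(w) consists of the families f of functions f_θ: ⟦σ⟧(w′) → ⟦τ⟧(w′), one for each θ: w → w′, such that θ′·f_θ(a) = f_{θ′∘θ}(θ′·a). We put (θ·f)_{θ′} = f_{θ′∘θ}.

Every type then has a global element. The model also assigns a global element to each nonlogical ground constant. Different instances of a polymorphic constant count as different constants.

An assignment ξ at w maps each variable of type τ into ⟦τ⟧(w). Application and abstraction are evaluated by

> ⟦t u⟧ξ = (⟦t⟧ξ)_id (⟦u⟧ξ),  (⟦λx. t⟧ξ)_θ (a) = ⟦t⟧((θ·ξ)[x ↦ a]).

We write w ⊩ A[ξ], and say that w *forces* A, if id_w ∈ ⟦A⟧ξ. The logical constants have their standard values, which give:

- w ⊩ (A ⟹ B)[ξ] iff for all θ: w → w′, if w′ ⊩ A[θ·ξ] then w′ ⊩ B[θ·ξ];
- w ⊩ (⋀x. A)[ξ] iff w′ ⊩ A[(θ·ξ)[x ↦ a]] for all θ: w → w′ and all a at w′;
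- w ⊩ (s ≡ t)[ξ] iff ⟦s⟧ξ = ⟦t⟧ξ.

A closed proposition is *valid* if every world forces it.

**Theorem 1.** *Let Θ be inhabited, and let Gr(Θ) be valid in a model. If Θ,Γ ⊢ A with Γ and A ground, then every world and assignment that force Γ force A.*

*Proof.* By Lemma 1 we only need the soundness of the logical rules, which is standard [14]. Evaluation commutes with arrows and with substitution. In particular forcing persists along arrows. This gives the rules for ⟹ and ⋀, and the equations β and η. The value of a proposition is the set of arrows along which it is forced, so equivalent propositions are equal. The other equality axioms follow from the clause for ≡ and the definition of ⟦σ → τ⟧. ∎

A *definition system* is a set of ground equations c ≡ t_c. Here c is a nonlogical constant, t_c is closed, and each c has at most one equation. The relation "c′ occurs in t_c" must be wellfounded. The ground instances of non-overlapping overloaded definitions whose unfolding terminates form such a system.

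**Lemma 2.** *Given a definition system D, every model can be made to validate D by changing only the constants that D defines.*

*Proof.* The interpretation of types does not depend on constants. Interpret c as ⟦t_c⟧ by wellfounded recursion. ∎

## 4 Object Logics

### 4.1 Syntax and Rules

The syntax of an *object logic* L is given by three things.

1. A set 𝓑 of base types, the syntactic categories.
2. A set 𝓥 of types, those of the object variables. Let 𝓥⁺ be the set of types σ₁ → … → σ_k → b with k ≥ 0, σ_j ∈ 𝓥 and b ∈ 𝓑. We require 𝓥 ⊆ 𝓥⁺.
3. Nonlogical ground constants of two kinds. *Formers* have types τ₁ → … → τ_k → b and *judgments* have types τ₁ → … → τ_k → prop, where τ_j ∈ 𝓥⁺ and b ∈ 𝓑.

For first-order logic 𝓑 = {i, o}, the types of terms and formulas, and 𝓥 = {i}. For a higher-order object logic, 𝓥 contains all simple types over 𝓑.

A *schematic term* is a term with a type in 𝓥⁺ whose constants are formers and whose free variables have types in 𝓥⁺. We take such terms modulo βη. The long normal form is λx̄. h t₁ … t_k, where the x̄ have types in 𝓥, h is a former or a variable, and the t_j are schematic terms. A *schematic atom* is J t₁ … t_k for a judgment J, or s ≡ t, with schematic terms as arguments.

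If all free variables have types in 𝓥, we speak of *object terms* and *object atoms*. We require a closed object term of each type in 𝓑.

Finally, L has a set of *rules*. A rule is a proposition P₁ ⟹ … ⟹ P_n ⟹ A whose premises have the form

> P_j = ⋀x̄_j. H_j ⟹ A_j.

Here A and A_j are schematic atoms, H_j is a list of schematic atoms read as iterated implication, and the x̄_j have types in 𝓥.

Derivability in L is a relation H ▷ A between finite sets of object atoms and object atoms. It is generated as follows.

- **Hyp.** H ▷ A if A ∈ H.
- **Rule.** Substitute object terms for the free variables of a rule. If H, H_j ▷ A_j for all j, with the x̄_j not free in H, then H ▷ A.
- **Refl.** H ▷ t ≡ t.
- **Ext.** If H ▷ s x ≡ t x with x not free in H, s, t, then H ▷ s ≡ t.
- **Repl.** If H ▷ s ≡ t and H ▷ A[s/z], then H ▷ A[t/z]. Here A is a schematic atom and z has a type in 𝓥⁺.

This is natural deduction with replacement of equals. By Refl and Repl, derivable equality is an equivalence relation and a congruence.

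**Lemma 3.** *Let θ substitute object terms for object variables. If H ▷ A, and H′ ▷ Bθ for all B ∈ H, then H′ ▷ Aθ.*

*Proof.* Use induction on H ▷ A. In Rule and Ext, modify θ so that it maps the eigenvariables to fresh variables. First prove the special case Hθ ⊆ H′, which includes weakening. Then repeat the induction, using weakening when Rule adds hypotheses. ∎

### 4.2 Presentations

A theory Θ *presents* L if the following hold:

- Θ is inhabited and derives the rules of L.
- There is a definition system D, defining no former or judgment, such that Gr(Θ) follows by the logical rules from D and the universal closures of the rules of L.

The system D need not be part of Θ. For example, it can define the constant of a class c to be true exactly at the ground types of class c. This takes care of the class rule for classes without axioms.

A presentation remains one if we add a proved lemma as an axiom, by Lemma 1. It also remains one if we add definitions whose ground instances extend D to a definition system that still defines no former or judgment. Ordinary definitions of fresh constants always do.

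### 4.3 The Term Model

A world is a pair (X,H). Here X is a finite set of object variables and H is a finite set of object atoms with free variables in X. An arrow θ: (X,H) → (X′,H′) is a substitution of object terms over X′ for the variables in X such that H′ ▷ Bθ for all B ∈ H. Lemma 3 shows that arrows compose.

For τ ∈ 𝓥⁺, let Tm_τ(X,H) be the set of object terms of type τ over X, where s and t are identified if H ▷ s ≡ t. Arrows act by substitution. This is a functor by Lemma 3. We write [t] for the class of t.

**Lemma 4.** *Let σ ∈ 𝓥 and τ ∈ 𝓥⁺. Map [t] to the family f with f_θ([a]) = [(tθ) a]. This is a natural isomorphism from Tm_{σ→τ} to the function space of Tm_σ and Tm_τ.*

*Proof.* The map is well defined and natural by congruence and Lemma 3. Let w = (X,H), choose x ∉ X of type σ, and let ι be the inclusion of w into w⁺ = (X ∪ {x}, H).

If s and t give the same family, evaluation at ι and [x] gives H ▷ s x ≡ t x. So [s] = [t] by Ext.

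Now let f be any member of the function space at w, and let f_ι([x]) = [u]. Take θ: w → w′ and [a] at w′. Then θ′ = θ[x ↦ a] is an arrow w⁺ → w′ with θ′∘ι = θ. Therefore

> f_θ([a]) = f_{θ′∘ι}(θ′·[x]) = θ′·[u] = [((λx. u)θ) a].

So f is the image of [λx. u]. ∎

Interpret b ∈ 𝓑 by Tm_b, and all other base types by the one-point functor. By Lemma 4 and induction on τ, we may identify ⟦τ⟧ with Tm_τ for every τ ∈ 𝓥⁺. Interpret formers c and judgments J by currying the natural maps

> ([t₁],…,[t_k]) ↦ [c t₁ … t_k],
>
> ([t₁],…,[t_k]) ↦ {θ: w → (X′,H′) | H′ ▷ (J t₁ … t_k)θ}.

They are well defined by Repl and Lemma 3. The other constants receive arbitrary global elements.

**Lemma 5.** *Let w = (X,H). Let θ map the free variables of a schematic term t or atom A to object terms over X, and let ξ(z) = [zθ] for these variables. Then ⟦t⟧ξ = [tθ], and w ⊩ A[ξ] iff H ▷ Aθ.*

*Proof.* Use induction on the long normal form of t, for all w and θ. Under our identification, application in the model is syntactic application. This settles the case h t₁ … t_k.

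For λx. u we may assume x ∉ X. By the induction hypothesis at w⁺, the value of λx. u maps ι and [x] to [uθ]. By the proof of Lemma 4, that value is [λx. uθ].

The claim for atoms now follows from the interpretation of judgments and the definition of Tm_τ. ∎

**Theorem 2 (Faithfulness).** *Let Θ present L. For every finite set H of object atoms and every object atom A,*

> *Θ,H ⊢ A iff H ▷ A.*

*Proof.* Each clause in the definition of ▷ is a derived rule of Θ. This gives the direction from right to left.

For the converse we first show that the rules of L are valid in the term model. Suppose w = (X,H) forces all premises P_j of a rule under some assignment. The free variables of the rule have types in 𝓥⁺, so the assignment is given by a substitution θ. Choose the x̄_j fresh. The inclusion of w into

> w_j = (X ∪ x̄_j, H ∪ H_jθ)

is an arrow. Assign [x] to each x in x̄_j. By Hyp and Lemma 5, w_j forces H_j. Hence it forces A_j, which means H, H_jθ ▷ A_jθ. Rule now derives the θ-instance of the conclusion from H. By Lemma 5, w forces the conclusion.

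Lemma 2 makes D valid without changing formers or judgments. Hence Gr(Θ) is valid.

Now suppose Θ,H ⊢ A, and let X contain the free variables of H and A. The world (X,H) forces H under the assignment x ↦ [x]. By Theorem 1 it forces A, and Lemma 5 gives H ▷ A. ∎

## 5 First-Order Theories

A *schematic theory* T is a theory in classical first-order logic with equality, over a finite language, given by finitely many schemas. A schema is a sentence that may contain additional predicate letters. Its instances are obtained by substituting formulas, possibly with parameters, for the letters and taking the universal closure.

The theory Θ_T follows Isabelle's FOL. It has a class *term* and types i and o, where i is the only ground type of class *term*. There is one judgment ⌊·⌋: o → prop. The constants are False, ⟶, ∧, ∨, the symbols of T, and =, ∀, ∃, which are polymorphic over *term*. We treat ¬ and ⟷ as abbreviations. The axioms are:

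- the rules of classical natural deduction with equality;
- the two links to meta-equality, ⌊x = y⌋ ⟹ x ≡ y and ⌊A ⟷ B⌋ ⟹ A ≡ B;
- ⌊Φ⌋ for each schema Φ, with the predicate letters as variables of types i → … → i → o.

This theory presents an object logic L_T with 𝓑 = {i, o} and 𝓥 = {i}. We assume that T has a constant, which can always be added.

Isabelle's own axiomatization of ZF [21] differs in using the formers 0, Pow, Union, Inf and a binder PrimReplace: i → (i → i → o) → i. The binder obeys the rule

> ⌊∀x∈A. ∀y z. P x y ∧ P x z ⟶ y = z⌋ ⟹ ⌊b ∈ PrimReplace A P ⟷ (∃x∈A. P x b)⌋.

Once its defined constants are unfolded, it too presents an object logic with 𝓥 = {i}. We take first-order ZF in the language ∈, 0, Pow.

By *Isabelle/T* we mean Θ_T or, for ZF, also this axiomatization. In either case we allow a fixed finite library of proved lemmas and definitions of fresh constants.

**Theorem 3.** *Let T be schematic and φ a sentence of its language. Isabelle/T derives ⌊φ⌋ iff T proves φ.*

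*Proof.* By Theorem 2 we may replace Isabelle/T by ▷. In L_T the object terms of types i and o are the first-order terms and formulas. The other object terms are abstractions of these. Read ⌊φ⌋ as φ. Read λx̄. s ≡ λx̄. t as ∀x̄. s = t or ∀x̄. s ⟷ t, according to the type. Every clause of ▷ is then sound for consequence in T, and Repl is the usual replacement theorem. Conversely, ▷ contains natural deduction and all axioms of T.

For Isabelle's ZF, give 0, Pow and Union their usual meaning and read Inf as ω. Read PrimReplace A P as the image of A under P if P is single-valued on A, and as ∅ otherwise. By simultaneous induction, each object term of type o becomes a formula of ZF, and each of type i becomes a description that ZF proves to denote a unique set. The case of PrimReplace uses one instance of replacement. Up to provable equivalence, this reading commutes with substitution and respects replacement of equals. So all clauses of ▷ are sound again. Conversely, the usual axioms and schemas of ZF are derived in [21]. ∎

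Together with the soundness theorem of [17], this gives the intended guarantee. If the verified checker accepts a proof of ⌊φ⌋ in Isabelle/ZF without hypotheses, then φ is a theorem of ZF.

## 6 Translating Proofs

By *HOL* we mean the logical rules over the types built from i and prop, with constants 0 and suc and the axioms

> ((p ⟹ ⊥) ⟹ ⊥) ⟹ p,  suc x ≡ suc y ⟹ x ≡ y,  suc x ≡ 0 ⟹ ⊥.

This is classical extensional type theory with infinity. There is no choice or description operator, so recursively defined functions are treated as relations. The *numbers* form the least subset of i that contains 0 and is closed under suc. Syntax is coded by numbers, and particular numbers are described in binary. Pr_T(⌜φ⌝) is the usual statement that φ has a proof in T.

If a polynomial-time computation has a certain result, a HOL derivation of this fact can be written down in polynomial time [23]. We refer to this as *evaluation*.

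A schematic theory *has a successor* if its language contains 0 and a unary function suc, and it proves that suc is injective and omits 0. Peano arithmetic has a successor. So does ZF, with Pow for suc.

For the rest of the paper T is schematic and has a successor, and Θ is Isabelle/T.

### 6.1 From Isabelle to HOL

The term model uses the whole hierarchy of finite types, so HOL cannot construct it. But a single derivation needs only an initial part.

**Lemma 6.** *From a Θ-derivation of ⌊φ⌋ one can compute a HOL derivation of Pr_T(⌜φ⌝) in polynomial time.*

*Proof.* For a type α, let U_α(m) be the HOL formula stating that α carries a copy of the set V_{ω+m}. More precisely, there are subsets Z₀ ⊆ … ⊆ Z_m of α and an extensional relation ε on Z_m with two properties. First, Z₀ is ε-transitive and isomorphic to the hereditarily finite sets, coded by numbers. Second, for k < m the ε-extensions of the members of Z_{k+1} are exactly the subsets of Z_k. Here m is a number variable.

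HOL proves U_i(0). It also proves

> (1) for all m, if U_α(m) then U_{α→prop}(m+1).

For this, take all subsets of Z_m as the new top level and identify each old element with its extension. The derivation is the same for all α.

Now consider the proof of Theorem 3 for a derivation d of size at most n. Replace its type variables by i and expand the lemmas and definitions of the fixed library. All types that occur then have depth at most n plus a constant, and only these types need to be interpreted.

Worlds, arrows and terms are hereditarily finite objects. So the functors for base types and for prop have rank at most ω plus a constant. Forming a function space raises the rank by a constant. Assignments can be restricted to the finitely many variables that occur. Hence there is a constant c, depending only on Θ, such that all functors, values and assignments lie in V_{ω+c(n+1)}.

The argument defines relations on this set by recursion on types and terms, and proves their properties by induction on syntax. It needs no choice: terms are numbered, and default global elements can be defined by recursion on types. The remaining steps, including the passage from ▷ to T, are arithmetical. So the argument is a single HOL derivation, again the same for all α, of

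> (2) for all n, d, φ: if U_α(c(n+1)) and d is a Θ-derivation of ⌊φ⌋ of size at most n, then Pr_T(φ).

Given a concrete d of size n, put m = c(n+1), τ₀ = i and τ_{k+1} = τ_k → prop. Use m copies of (1), at the types τ₀, …, τ_{m−1}, to derive U_{τ_m}(m). These types have size O(m). Append a copy of (2) at τ_m. Its remaining premise is decidable in polynomial time and follows by evaluation. ∎

### 6.2 Classical Reasoning in the Metalogic

For the converse we must carry out classical HOL proofs in the intuitionistic 𝓜. Let Θ⁺ consist of the logical rules over the types built from i, o and prop, the constants and rules of L_T, and the two further axioms

> ((p ⟹ ⊥) ⟹ ⊥) ⟹ p,  ⌊False⌋ ⟹ ⊥.

The usual negative translation does not preserve function extensionality [2]. One remedy is Gandy's relativization [5]. We use a syntactic variant of the double negation construction of topos theory, in which each type is replaced by a retract of itself.

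Put j p = ((p ⟹ ⌊False⌋) ⟹ ⌊False⌋), and call p *stable* if j p ⟹ p. Each j p is stable. Stability is preserved by ⋀ and by adding premises. Each ⌊A⌋ is stable because the object logic is classical. Define r_τ: τ → τ by

> r_i = λx. x,  r_o = λx. x,  r_prop = j,  r_{σ→τ} = λf x. r_τ (f (r_σ x)).

We omit the subscripts and call x *regular* if r x ≡ x. A proposition is regular iff it is stable. Θ_T derives the following at each type.

- **(R1)** r x is regular.
- **(R2)** If f is regular, then f x is regular and f (r x) ≡ f x.
- **(R3)** If x and y are regular, then x ≡ y is stable.

R1 follows by induction on the type, and R2 follows from R1. R3 is also proved by induction on the type. At i and o the equation is equivalent to ⌊x = y⌋ or ⌊x ⟷ y⌋. At prop it amounts to two implications with stable conclusions. At a function type it is equivalent to ⋀z. x z ≡ y z, and R2 and the induction hypothesis apply.

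**Lemma 7.** *From a Θ⁺-derivation of ⌊φ⌋ one can compute a Θ-derivation of ⌊φ⌋ in polynomial time.*

*Proof.* Let t° be the result of putting r in front of every occurrence of a variable or constant in t, including the logical constants:

> x° = r x,  c° = r c,  (t u)° = t° u°,  (λx. t)° = λx. t°.

Θ_T derives three facts about this translation.

(a) *t° is regular.* Use R1 for variables and constants, and R2 for applications. For an abstraction, x occurs in t° only as r x. So t°[r x/x] ≡ t° by R1, and r (λx. t°) ≡ λx. r t° ≡ λx. t°.

(b) *(t[u/x])° ≡ t°[u°/x].* The two sides differ only in having u° or r u° in certain places. These are equal by (a).

(c) *The translation commutes with the logical constants:*

> (A ⟹ B)° ⟺ (A° ⟹ B°),  (⋀x. A)° ⟺ (⋀x. A°),  (s ≡ t)° ⟺ (s° ≡ t°).

By (a), each left side equals j applied to the right side. Each right side is stable by (a) and R3.

Now translate every judgment Γ ⊢ A of the derivation into Γ° ⊢ A°. Assumption, the rules for ⟹, and ⋀-introduction are preserved by (c). For ⋀-elimination with u, and for β, instantiate with u° and use (b). For η use R2. By (c) and β, each equality axiom becomes an instance of itself.

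At types not containing prop, r equals the identity. Also ⌊A⌋ is stable. So by (c) every rule of L_T is equivalent to its translation, and so is ⌊φ⌋.

Finally, ⊥° ⟺ (⋀p. j p) ⟺ ⌊False⌋. So the two new axioms become j (j p) ⟹ j p and ⌊False⌋ ⟹ ⌊False⌋. Both are derivable.

For the time bound, R1–R3 are derived once for each type that occurs, and then reused. Each instance of (a)–(c) takes a polynomial number of congruence and β-steps on terms of polynomial size. The rules of L_T have fixed derivations in Θ. ∎

### 6.3 Reflection

In this subsection we reason inside Θ⁺. There ⌊·⌋ commutes with the connectives:

> ⌊False⌋ ⟺ ⊥,  ⌊A ⟶ B⌋ ⟺ (⌊A⌋ ⟹ ⌊B⌋),
>
> ⌊∀x. P x⌋ ⟺ (⋀x. ⌊P x⌋),  ⌊x = y⌋ ⟺ x ≡ y.

The same follows for ∧, ∨ and ∃, since both levels are classical. Because T has a successor, Θ⁺ derives the axioms of HOL. Hence it has numbers, which are elements of i, and codes of formulas and proofs.

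The type i with the symbols of T is a first-order structure. A *valuation* is a finite partial function from numbers to i, represented as a relation of type i → i → prop. It gives values to the variables v₀, v₁, …. Define Tarski's relation Sat(ψ,a), between codes of formulas and valuations, by recursion on ψ.

We want to show that all axioms of T are true. The difficulty is that Sat has values in prop, whereas the schemas apply only to predicates with values in o. There is no map from prop to o that preserves truth. Nor can we represent a formula with k free variables by a k-ary function, because k is now a variable. Instead we use functions of an environment, as Despeyroux and Hirschowitz [3] do for syntax. Our environments are object-level relations.

**Lemma 8.** *For each fixed k, Θ⁺ proves the following. Let ψ be a formula, n₁, …, n_k distinct numbers, and a a valuation defined on the free variables of ψ other than v_{n₁}, …, v_{n_k}. Then there is P: i → … → i → o such that for all x₁, …, x_k*

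> *⌊P x₁ … x_k⌋ ⟺ Sat(ψ, a[n₁ ↦ x₁, …, n_k ↦ x_k]).*

*Proof.* Let E be the type i → i → o. Say that e: E *codes* a if, for all m and y, ⌊e m y⌋ holds exactly when a maps m to y. Using the object connectives, define

> upd e n x = λm y. (m = n ∧ y = x) ∨ (¬ m = n ∧ e m y).

The term λm y. False codes the empty valuation. If e codes a, then upd e n x codes a[n ↦ x]. By induction, every valuation has a code.

We claim that for each ψ there is G: E → o such that

> ⌊G e⌋ ⟺ Sat(ψ,a)

whenever e codes a and a is defined on the free variables of ψ. Passing to an equivalent formula, we may assume that ψ is built with False, ⟶ and ∀ from unnested atoms. These have the forms R v̄, v = v′ and f v̄ = v′. We construct G by induction on ψ:

| ψ | G |
|---|---|
| R v_{m₁} … v_{m_l} | λe. ∃y₁ … y_l. e m₁ y₁ ∧ … ∧ e m_l y_l ∧ R y₁ … y_l |
| False | λe. False |
| ψ₁ ⟶ ψ₂ | λe. G₁ e ⟶ G₂ e |
| ∀v_n. ψ₁ | λe. ∀x. G₁ (upd e n x) |

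Equations are treated like the first row. There are finitely many atomic cases because the language is finite. Each row is correct because ⌊·⌋ commutes with the connectives. All object quantifiers in the table range over i; the quantifiers over e and G in the claim belong to the metalogic.

Finally, let e code a and put P = λx₁ … x_k. G (upd (… (upd e n₁ x₁) …) n_k x_k). ∎

**Lemma 9.** *Θ⁺ proves: every sentence ψ with Pr_T(ψ) satisfies Sat(ψ,∅).*

*Proof.* Consider an instance of a schema Φ(P₁,…,P_l) by formulas ψ₁,…,ψ_l, and a valuation a of its parameters. Lemma 8 gives terms P₁,…,P_l that represent these formulas under a. Since Φ is a fixed formula, finitely many uses of the clauses for Sat and of the substitution lemma show

> Sat(Φ(ψ₁,…,ψ_l), a) ⟺ ⌊Φ(P₁,…,P_l)⌋.

The right side is an instance of a rule of L_T. There are finitely many schemas, so all axioms of T are true. The usual induction on first-order proofs finishes the argument. ∎

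In particular Θ⁺ proves the consistency of T, stated for the numbers of the metalogic. This does not conflict with Theorem 3 and Gödel's theorem. Those numbers form a predicate of type i → prop, to which the schemas of T do not apply. They need not exhaust the numbers of T.

### 6.4 From HOL to Isabelle

We can now prove the main result.

**Theorem 4.** *Let T be a schematic theory with a successor. There are polynomial-time translations in both directions, uniform in the sentence φ, between*

1. *derivations of ⌊φ⌋ in Isabelle/T, and*
2. *derivations of Pr_T(⌜φ⌝) in HOL.*

*Proof.* One direction is Lemma 6.

For the other, take a HOL derivation of Pr_T(⌜φ⌝). It becomes a Θ⁺-derivation once we supply the fixed derivations of the two successor axioms. Append the fixed derivation of Lemma 9 to obtain Sat(⌜φ⌝,∅).

Next consider each subformula ψ of φ, with free variables v̄. Derive that Sat(⌜ψ⌝,a) ⟺ ⌊ψ(x̄)⌋ for all x̄ and all a that map v̄ to x̄. Derive the corresponding statement about values for each subterm. Each statement follows from those for the immediate constituents. The step uses one defining clause, one of the equivalences at the start of Section 6.3, and evaluation for the facts about codes. This takes polynomial time.

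We obtain a Θ⁺-derivation of ⌊φ⌋, and Lemma 7 turns it into a Θ-derivation. ∎

## 7 Size of Proofs

Theorem 4 determines the cost of removing the metalogic from a proof. Define two functions.

- g(n) is the least N such that every sentence with a Θ-derivation of size at most n has a T-proof with code at most N.
- h(n) is the longest running time of a Turing machine K such that "K halts" has a HOL derivation of size at most n. Machines start on the empty tape, and h(n) = 0 if there is no such K.

The function g is total by Theorem 3, and h is total because HOL is sound. A function is *provably total* if it is computed by a program that HOL proves to terminate on all inputs. Codes of proofs are at most exponential in their lengths, so provably total bounds on the one give provably total bounds on the other.

**Theorem 5.** *Let T be a consistent schematic theory with a successor that interprets Robinson arithmetic Q. There is a polynomial q with*

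> *g(n) ≤ h(q(n)) and h(n) ≤ g(q(n)).*

*In particular, no provably total function bounds g.*

*Proof.* Let K_φ test y = 0, 1, 2, … until y codes a T-proof of φ. HOL proves for all φ that Pr_T(φ) implies that K_φ halts. Lemma 6 and evaluation give the first inequality.

For the second, take formulas Prf(y,z) and Halt(k,x) that represent two relations in Q: "y is a T-proof of the interpretation of z" and "machine k halts after x steps". That is, Q proves their true numerical instances and refutes the false ones [8]. The diagonal lemma gives a sentence ρ_K, computable from K in polynomial time, such that Q proves

> ρ_K ⟷ ∀y (Prf(y,⌜ρ_K⌝) ⟶ ∃x ≤ y. Halt(⌜K⌝,x)).

We identify ρ_K with its interpretation in T. It has two properties.

(i) *If K halts, then T proves ρ_K.* Let K halt after m steps. If some y < m is a proof of ρ_K, we are done. Otherwise Q refutes Prf(y,⌜ρ_K⌝) for each y < m. It also proves Halt(⌜K⌝,m), and that every y is one of 0, …, m−1 or is at least m. So Q proves ρ_K.

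(ii) *If y is a T-proof of ρ_K, then K halts within y steps.* Otherwise Q refutes ρ_K, and T is inconsistent.

The proof of (i) is arithmetical, so HOL proves (i) for all K at once. Thus a HOL derivation of "K halts" of size at most n yields one of Pr_T(⌜ρ_K⌝) of polynomial size. By Theorem 4, ⌊ρ_K⌋ has a Θ-derivation of size at most q(n), for a suitable polynomial q. By (ii), K halts within g(q(n)) steps.

Finally, a provably total bound on g would give a provably total bound f on h. Let K_n compute f(n) and then run for f(n)+1 more steps. HOL proves that all K_n halt. So "K_n halts" has a derivation of size polynomial in log n. For large n this gives h(n) > f(n), a contradiction. ∎

Let Faith_T be the arithmetical statement that T proves every sentence φ for which Θ derives ⌊φ⌋. The *1-consistency* of HOL is the statement that every machine that HOL proves to halt does halt.

**Theorem 6.** *Let T be as in Theorem 5.*

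1. *Peano arithmetic with Con(T) proves that Faith_T is equivalent to the 1-consistency of HOL.*
2. *HOL does not prove Faith_T, even with the help of any true Π₁-sentence, such as Con(T).*

*Proof.* (1) The translations of Theorem 4 are explicit operations on syntax. Peano arithmetic proves that they produce derivations, and it proves (ii) from Con(T).

Assume 1-consistency. A Θ-derivation of ⌊φ⌋ yields a HOL derivation that K_φ halts. So K_φ halts and T proves φ. Conversely, assume Faith_T. A HOL derivation that K halts yields a Θ-derivation of ⌊ρ_K⌋, and hence a T-proof of ρ_K. By (ii), K halts.

(2) Suppose HOL proves Faith_T from a true Π₁-sentence π. On input n, search in parallel for a counterexample to π and for T-proofs of all sentences with Θ-derivations of size at most n. HOL proves that one of the searches ends. Since π is true, it is always the second. This gives a provably total bound on g, contrary to Theorem 5. ∎

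The faithfulness of pure first-order logic in the language of Q implies Faith_Q by the deduction theorem. So it is unprovable in HOL too. Part 2 also carries over to Isabelle/HOL, by two known results: its definitions are conservative [12], and choice adds no arithmetical theorems to type theory, by Gödel's constructible sets (see [15]).

Finally we compare Isabelle with other proof checkers. A *checker* for T is a polynomial-time predicate C(p,φ), read as "p certifies φ". It is *verified* if HOL proves that C(p,φ) implies Pr_T(φ) for all p and φ. A slower procedure fits this definition if its run is taken as the certificate.

**Corollary 7.** *Let T be a schematic theory with a successor, and C a verified checker for T.*

1. *Any pair (p,φ) accepted by C can be turned into a derivation of ⌊φ⌋ in Isabelle/T in polynomial time.*
2. *Suppose T is consistent and interprets Q. There is no provably total f such that every sentence with a derivation of size at most n in Isabelle/T has a certificate of size at most f(n).*

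*Proof.* (1) Derive C(p,φ) in HOL by evaluation. Then apply the verification of C and Theorem 4.

(2) Let b(m) be the largest of the least codes of T-proofs of the sentences in accepted pairs of size at most m. Since C is verified, b is provably total. If f existed, then n ↦ b(f(n)+n) would be a provably total bound on g. ∎

## 8 Trust Assumptions

Reading an accepted proof as a theorem of the object logic rests on three assumptions beyond those listed in [17].

**Sorts must be inhabited.** Add to Θ_T a class c without instances, and define its constant to be λx. ⊥ at all types. Every condition for presenting L_T still holds, except that the sort {c} is empty. But the class rule proves that a type variable of sort {c} has class c, and ⊥ follows. Isabelle's kernel prevents this with sort hypotheses, which have no counterpart in the calculus we took from [17]. Two classes with incompatible axioms cause the same problem. It does not arise in Isabelle/T.

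**Classes without axioms matter.** The class *term* has no axioms, so its instances carry no proof obligations. Suppose we add o to *term* in Isabelle/ZF and close the class under →. Theorem 2 still applies, but the object logic now quantifies over i → o, and replacement holds for the new formulas. This impredicative class theory proves Con(ZF) [16]. So if ZF is consistent, Theorem 3 fails for the extended theory. When classes are encoded as predicates on types [27], *term* must therefore not be read as true of all types.

**HOL must be 1-consistent.** By Theorem 6, for consistent theories such as ZF this is exactly the mathematical assumption behind faithfulness. It is provable in ZF. So Theorem 3 can be formalized in set theory, although not in HOL.

## 9 Future Work

Theorem 2 covers intuitionistic object logics, but Theorem 4 does not, because Lemma 7 needs every ⌊A⌋ to be stable. Replacing j p by ⋀A. (p ⟹ ⌊A⌋) ⟹ ⌊A⌋ looks like the right first step towards removing this restriction.

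The polynomial bounds concern explicit derivations over a fixed library. It would be useful to have them for developments that introduce their own polymorphic lemmas, and for HOL with choice. The semantics should also be extended to sort hypotheses, which would remove the assumption that sorts are inhabited.

On the practical side, Lemmas 7–9 describe a way to reason about all formulas of ZF inside Isabelle/ZF. The schemas in Paulson's development of the constructible universe [22] would be a natural test.
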